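\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ESS}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Targeted Principal Components Prediction\\ for Arbitrary Bounded Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
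\maketitle

\begin{abstract}
\noindent
We study cross-sectional prediction, where each entry of an $n\times p$ panel is
predicted from all the other entries, assuming only that the entries lie in
$[-1,1]$. We give a deterministic, polynomial-time rule based on principal
components of the response and the predictors together. On every panel, and up
to lower-order terms, its leave-one-out explained sum of squares is at least
what the optimal rule achieves in a spiked model with independent, unit-variance
noise and the same outlying singular values. In particular, its leave-one-out
error exceeds the residual sum of squares of the best rank-$k$ fit in hindsight
by at most $\{2+o(1)\}k(n+p)$, simultaneously for all $k\geq 1$. When $k$ is
fixed and $n$ and $p$ grow proportionally, no rule improves on either guarantee
to first order, so the spiked model is least favorable and Mallows' penalty is
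the exact minimax regret. When $p/n$ has a limit in $(0,1)$, no rule that is
linear in the response attains the first guarantee. This includes conventional
principal components regression tuned on the predictors.
\end{abstract}

\section{Introduction}

Principal components regression summarizes the predictors by a few linear
combinations with large variance and regresses the response on those.
\citet{Cox1968} objected that nothing forces a response to be related to the
leading components. The usual reply is a model, in which a few latent factors
drive both the response and the predictors and the remaining variation is noise.
\citet{Ekvall2020} works in such a spiked model and proposes to target the
components, that is, to compute them from the response and the predictors
jointly. He conjectures that targeting also protects against misspecification,
and he evaluates it on a panel of stock returns by letting each stock in turn be
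the response and averaging the prediction errors. A spiked model is at best an
approximation for such data, and the dependence across months and stocks is
unknown. This raises two questions. How much of what the spiked model promises
can be delivered when there is no model? And is targeting needed to deliver it?
We show that, for bounded data and leave-one-out error averaged over responses,
all of it can be delivered, and that in general targeting is needed.

To be precise, let $Z\in[-1,1]^{n\times p}$ be a fixed matrix whose rows are
observations and whose columns are variables. Its singular values are
$\sigma_1\geq\dots\geq\sigma_m$, where $m=\min(n,p)$. A \emph{rule} assigns to
each $(i,j)$ a prediction $\hat Z_{ij}$ that depends only on the entries other
than $Z_{ij}$. Thus column $j$ is the response, the other columns are the
predictors, row $i$ is the test case, and the other rows are training data. We
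measure performance by the leave-one-out explained sum of squares
\[
  \ESS(Z)=\Vert Z\Vert_F^2-\Vert Z-\hat Z\Vert_F^2 .
\]
If $Z$ were a low-rank signal plus independent noise of unit variance, the
asymptotically best way to shrink its singular values would be to replace
$\sigma$ by $\eta(\sigma)\geq 0$, where
\begin{equation}\label{eq:eta}
  \eta(\sigma)^2=
  \begin{cases}
    \sigma^2-2(n+p)+(n-p)^2/\sigma^2, & \sigma>\sqrt n+\sqrt p,\\
    0, & \text{otherwise}
  \end{cases}
\end{equation}
\citep{Shabalin2013,Gavish2017}. The recovered signal would then account for a
sum of squares of $\sum_a\eta(\sigma_a)^2$. The derivation of this formula uses
the Marchenko--Pastur law for the noise and the independence of signal and
noise. Our main result is that one rule achieves
$\ESS(Z)\geq\sum_a\eta(\sigma_a)^2$, up to lower-order terms, for every bounded
$Z$. The panel need not be random, and we assume nothing about rank, eigengaps,
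incoherence, or the small singular values.

For intuition, recall that the cost of using a component depends on the rest of
the spectrum: singular values close to $\sigma_a$ make its singular vectors
unstable. An arbitrary panel can have many more singular values close to an
outlier than independent noise would produce, and then the shrinkage $\eta$
overfits. But an excess of large singular values is itself structure that can be
used for prediction. We prove that what can be gained from it always covers the
additional cost. The proof rests on an inequality for configurations of points
with logarithmic repulsion, and on a comparison principle that turns the
inequality into a monotone shrinkage function adapted to the observed spectrum.

Most guarantees for principal components regression assume a sampling model.
\citet{Bing2021} give finite-sample bounds in latent factor regression, and
\citet{Green2024} find the limiting risk for independent observations when $p/n$
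converges. In that regime \citet{Lu2026} study how to learn the best spectral
filter from data. An excess error of order $k(n+p)$ over a rank-$k$ fit is
familiar, up to constants and logarithms, from matrix completion with randomly
sampled entries \citep{Koltchinskii2011}. For arbitrary data, the online matrix
prediction bounds of \citet{Hazan2012} give an excess error per entry that decays
like $m^{-1/2}$ for fixed rank, against $m^{-1}$ here, although in a harder
protocol. Closest in spirit is the work of \citet{Forster2002}, who bound the
leave-one-out error of a corrected least squares predictor for any bounded
responses. Their regressors are given in advance. We borrow their correction,
and our task is to find the exact price of extracting the regressors from the
same arbitrary data.

\section{Prediction guarantees}\label{sec:main}

\subsection{Arbitrary panels}

The proposed rule is defined in Section \ref{sec:impl}. It is deterministic,
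runs in polynomial time, and does not take a number of components as input.
Proofs are collected in Appendix \ref{app:techn}.

\begin{theorem}\label{thm:main}
  There are absolute constants $c,C>0$ such that, with $\veps=C(n+p)^{-c}$, the
  proposed rule satisfies
  \begin{equation}\label{eq:main}
    \ESS(Z)\geq\sum_{a=1}^k\eta(\sigma_a)^2-\veps(k+1)(n+p)
  \end{equation}
  for all $n$ and $p$, all $Z\in[-1,1]^{n\times p}$, and all $k\in\{0,\dots,m\}$.
\end{theorem}

A singular value that exceeds $\sqrt n+\sqrt p$ by a fixed proportion has
$\eta(\sigma)^2$ of order at least $n+p$. The remainder is therefore negligible
even next to the contribution of one weak component. Taking $k=0$ shows that the
rule never loses more than $o(n+p)$ to the prediction zero, summed over all $np$
entries.

The theorem has a simpler consequence in terms of the best rank-$k$
approximation of $Z$, whose residual sum of squares is $\sum_{a>k}\sigma_a^2$.

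\begin{corollary}\label{cor:cp}
  For all $Z\in[-1,1]^{n\times p}$ and $k\in\{0,\dots,m\}$, the proposed rule
  satisfies
  \[
    \Vert Z-\hat Z\Vert_F^2\leq\sum_{a>k}\sigma_a^2+\{2k+\veps(k+1)\}(n+p).
  \]
  If the rows of $Z$ are exchangeable random vectors in $[-1,1]^p$ whose second
  moment matrix has eigenvalues $\ell_1\geq\dots\geq\ell_p$, then
  \[
    \frac1p\sum_{j=1}^p\E(Z_{nj}-\hat Z_{nj})^2\leq\frac1p\sum_{a>k}\ell_a
    +\{2k+\veps(k+1)\}\Big(\frac1n+\frac1p\Big).
  \]
\end{corollary}

A rank-$k$ matrix has about $k(n+p)$ parameters, so the first bound is
essentially the $C_p$ criterion of \citet{Mallows1973}. That criterion is
usually an estimate of prediction error under a model. Here it bounds the
realized leave-one-out error of every bounded data set, and it still does after
being minimized over $k$.

The second bound concerns ordinary out-of-sample prediction from $n-1$ training
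observations, and it gives one reply to Cox. A particular response may be
unrelated to the leading components. On average over responses, however, one can
nearly match regression on the leading $k$ population components of all $p$
variables, whatever the bounded distribution. This is so even though those
components are unknown and involve the value being predicted.

\subsection{Optimality}

The next theorem shows that the guarantees are exact. Define the minimax regret
\[
  V_k(n,p)=\inf_{\text{rules}}\ \sup_{Z\in[-1,1]^{n\times p}}
  \Big\{\Vert Z-\hat Z\Vert_F^2-\sum_{a>k}\sigma_a^2\Big\},
\]
where the infimum has no computational restriction. Let $N=\max(n,p)$.

\begin{theorem}\label{thm:lower}
  Suppose $k\geq1$ is fixed, $N\to\infty$, and $m/N\to\gamma\in(0,1]$.

  (a) Fix $y_1\geq\dots\geq y_k>1+\sqrt\gamma$. There are random panels
  $Z\in\{-1,1\}^{n\times p}$, whose entries are independent given a mean matrix
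  of rank $k$, such that in probability $\sigma_a/\sqrt N\to y_a$ for $a\leq k$
  and $\sigma_{k+1}/\sqrt N\to1+\sqrt\gamma$, and
  \[
    \sup_{\text{rules}}\E\,\ESS(Z)\leq\sum_{a=1}^k\eta(\sqrt N y_a)^2+o(N).
  \]

  (b) $V_k(n,p)=\{2+o(1)\}k(n+p)$.
\end{theorem}

Together, Theorems \ref{thm:main} and \ref{thm:lower} say that in this regime a
spiked model with independent noise is the hardest to predict among all bounded
panels with given leading singular values. Dependence, unequal variances, and
concentrated loadings cannot make the problem harder to first order.

\subsection{The need for targeting}

Leaving the response out of a principal components analysis can demote precisely
the direction needed to predict it. For example, let $n,p\geq3$ and
$Z_{ij}=\cos\{2\pi(i/n-j/p)\}$, so that $\sigma_1^2=\sigma_2^2=np/4$. Without
column $j$, the scores of the first component are proportional to
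$\sin\{2\pi(i/n-j/p)\}$ and are orthogonal to that column. Leave-one-out
regression on these scores has $\ESS(Z)\leq0$, although a rank-one fit explains
half of $\Vert Z\Vert_F^2$.

A second component repairs that example, but there is a more general obstacle.
Call a rule \emph{linear} if it predicts column $j$ by $R_jZ_{\cdot j}$, where
$R_j$ is an $n\times n$ matrix with zero diagonal that may depend in any way on
the other columns. Conventional principal components regression, ridge
regression, and kernel smoothers are linear whenever their tuning parameters are
fixed or chosen from the predictors. Let $Z^{0}$ have independent, uniform signs.
Let $Z^{1}$ be obtained from $Z^0$ by choosing two distinct columns uniformly at
random and replacing one by a copy of the other.

\begin{proposition}\label{prop:linear}
  Suppose $p/n\to\gamma\in(0,1)$. The proposed rule has
  $\E\,\ESS(Z^0)\geq-o(n)$ and
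  $\E\,\ESS(Z^1)\geq\{(1-\gamma)^2/(2+2\gamma)-o(1)\}n$. Every linear rule with
  $\E\,\ESS(Z^0)\geq-o(n^2)$ has $\E\,\ESS(Z^1)\leq o(n)$. Hence no sequence of
  linear rules satisfies \eqref{eq:main} with $\veps\to0$.
\end{proposition}

\section{Implementation}\label{sec:impl}

\subsection{Selecting the shrinkage}

Let $A=Z/\sqrt N$ have singular value decomposition $\sum_as_au_av_a^\tsp$, and
let $d=N-m$. For a smooth odd function $g$, put
\[
  g(A)=\sum_ag(s_a)u_av_a^\tsp,\qquad
  D_{ij}(g;A)=\frac{\partial g(A)_{ij}}{\partial A_{ij}},\qquad
  \df(g;s)=\sum_{i,j}D_{ij}(g;A).
\]
Let $\lambda_1,\dots,\lambda_{n+p}$ list the numbers $\pm s_a$ together with $d$
zeros. Write $g[x,y]=\{g(x)-g(y)\}/(x-y)$, with $g[x,x]=g'(x)$. When $g'(0)=0$,
the divergence formula of \citet{Candes2013} can be written
\begin{equation}\label{eq:df}
  \df(g;s)=\frac14\sum_{\alpha,\beta}g[\lambda_\alpha,\lambda_\beta]
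  +\frac14\sum_\alpha\{g'(\lambda_\alpha)-g[\lambda_\alpha,0]\}.
\end{equation}
Up to scaling and an additive constant, the risk estimate of \citet{Stein1981} is
\[
  U(g;s)=\sum_a\{s_a-g(s_a)\}^2+\frac2N\df(g;s).
\]

We minimize a penalized version of $U$ over nondecreasing functions. For a
sufficiently small absolute constant $c_0>0$, let
\[
  K=\lceil N^{c_0}\rceil+1,\qquad w=K^{-27},\qquad \mu=K^{-10},\qquad L=K/w.
\]
Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. Define odd functions by setting, for $x\geq0$,
\[
  b_l(x)=\zeta(x/w-l+1)\quad(1\leq l\leq L),\qquad
  b_{L+1}(x)=\int_0^x\zeta\{(y-K)/w\}\,\mathrm dy .
\]
Thus $b_l$ steps from $0$ to $1$ on $[(l-1)w,lw]$, and $b_{L+1}$ is a smoothed
soft threshold at $K$. For $c=(c_3,\dots,c_L)\in[0,1]^{L-2}$, let
$g_c=\sum_{l=3}^{L+1}c_lb_l$, where always $c_{L+1}=1$. With
$\nu_l=1+\sum_ab_{l-2}(s_a)$, our criterion is
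\[
  \cS(c;s)=U(g_c;s)+\mu\sum_{l=3}^L\nu_l(c_l+c_l^2).
\]
This is a strongly convex quadratic in $c$. We denote its minimizer over the
cube by $\hat c(A)$.

\subsection{Predicting an entry}

Let $A^{ij}$ be $A$ with entry $(i,j)$ set to zero, and let
$g^{ij}=g_{\hat c(A^{ij})}$. The proposed prediction $\hat Z_{ij}$ is the point
of $[-1,1]$ closest to
\[
  \{1-D_{ij}(g^{ij};A^{ij})\}_+\ \sqrt N\,g^{ij}(A^{ij})_{ij}.
\]
The second factor is a weighted sum of the principal component scores of row
$i$. The components and their weights are computed from a matrix that contains
the training responses, and in this sense the rule is targeted. The first factor
is the correction of \citet{Forster2002}. Each prediction requires one singular
value decomposition and one convex quadratic program of polynomial size.

\section{Final remarks}

We have shown that the performance formula of the spiked model holds as a
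guarantee for every bounded panel, provided the components are targeted and
their weights adapt to the whole spectrum. This supports the view that targeting
gives robustness. The result concerns the rule in Section \ref{sec:impl}, and we
do not claim it for the likelihood-based estimator of \citet{Ekvall2020}.

There are three limitations. First, the bound on the entries plays the role of
the noise standard deviation, so the guarantee is conservative when the noise is
much smaller than the range of the data. Second, the error is averaged over
responses and every other row is used for training. Forecasting a
non-exchangeable series from its past alone is a different problem. Third, our
exponent $c$ is very small. The results identify the first-order limit, and the
tuning constants above are chosen for the proof rather than for moderate sample
sizes.

\begin{thebibliography}{99}
\small

\bibitem[Baik and Silverstein(2006)]{Baik2006}
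Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance
matrices of spiked population models. \emph{J. Multivariate Anal.}, 97:1382--1408.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN2012}
Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors
of low rank perturbations of large rectangular random matrices.
\emph{J. Multivariate Anal.}, 111:120--135.

\bibitem[Bhatia(1997)]{Bhatia1997}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Bing et~al.(2021)]{Bing2021}
Bing, X., Bunea, F., Strimas-Mackey, S., and Wegkamp, M. (2021). Prediction in
latent factor regression: Adaptive PCR and beyond. arXiv:2007.10050.

\bibitem[Cand\`es et~al.(2013)]{Candes2013}
Cand\`es, E. J., Sing-Long, C. A., and Trzasko, J. D. (2013). Unbiased risk
estimates for singular value thresholding and spectral estimators.
\emph{IEEE Trans. Signal Process.}, 61:4643--4657.

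\bibitem[Cox(1968)]{Cox1968}
Cox, D. R. (1968). Notes on some aspects of regression analysis.
\emph{J. R. Stat. Soc. A}, 131:265--279.

\bibitem[Deshpande et~al.(2017)]{Deshpande2017}
Deshpande, Y., Abbe, E., and Montanari, A. (2017). Asymptotic mutual information
for the balanced binary stochastic block model. \emph{Inf. Inference}, 6:125--170.

\bibitem[Ekvall(2020)]{Ekvall2020}
Ekvall, K. O. (2020). Targeted principal components regression. arXiv:2004.14009.

\bibitem[Forster and Warmuth(2002)]{Forster2002}
Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss
bounds. \emph{J. Comput. System Sci.}, 64:76--102.

\bibitem[Gavish and Donoho(2017)]{Gavish2017}
Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values.
\emph{IEEE Trans. Inform. Theory}, 63:2137--2152.

\bibitem[Green and Romanov(2024)]{Green2024}
Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal
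component regression. arXiv:2405.11676.

\bibitem[Guo et~al.(2011)]{Guo2011}
Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. (2011). Estimation in Gaussian
noise: Properties of the minimum mean-square error.
\emph{IEEE Trans. Inform. Theory}, 57:2371--2385.

\bibitem[Hazan et~al.(2012)]{Hazan2012}
Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for
online matrix prediction. In \emph{Conference on Learning Theory}.

\bibitem[Kazhdan et~al.(1978)]{Kazhdan1978}
Kazhdan, D., Kostant, B., and Sternberg, S. (1978). Hamiltonian group actions and
dynamical systems of Calogero type. \emph{Comm. Pure Appl. Math.}, 31:481--507.

\bibitem[Koltchinskii et~al.(2011)]{Koltchinskii2011}
Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011). Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{Ann. Statist.}, 39:2302--2329.

\bibitem[Lewis(1995)]{Lewis1995}
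Lewis, A. S. (1995). The convex analysis of unitarily invariant matrix functions.
\emph{J. Convex Anal.}, 2:173--183.

\bibitem[Lu et~al.(2026)]{Lu2026}
Lu, T., Goodhill, G. J., and Hu, H. (2026). Optimal spectral shrinkage via Krylov
approximation. arXiv:2611.02122.

\bibitem[Mallows(1973)]{Mallows1973}
Mallows, C. L. (1973). Some comments on $C_p$. \emph{Technometrics}, 15:661--675.

\bibitem[Olshanetsky and Perelomov(1981)]{Olshanetsky1981}
Olshanetsky, M. A. and Perelomov, A. M. (1981). Classical integrable
finite-dimensional systems related to Lie algebras. \emph{Phys. Rep.}, 71:313--400.

\bibitem[Shabalin and Nobel(2013)]{Shabalin2013}
Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in
the presence of Gaussian noise. \emph{J. Multivariate Anal.}, 118:67--76.

\bibitem[Stein(1981)]{Stein1981}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal
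distribution. \emph{Ann. Statist.}, 9:1135--1151.

\bibitem[Voiculescu(1993)]{Voiculescu1993}
Voiculescu, D. (1993). The analogues of entropy and of Fisher's information
measure in free probability theory, I. \emph{Comm. Math. Phys.}, 155:71--92.

\end{thebibliography}

\appendix

\section{Technical details}\label{app:techn}

The proof of Theorem \ref{thm:main} has two parts. Lemmas
\ref{lem:energy}--\ref{lem:criterion} show that the minimum of $\cS$ is small for
every spectrum. Lemma \ref{lem:loo} shows that this minimum bounds the
leave-one-out error. Standard facts on majorization, eigenvalue perturbation,
and derivatives of matrix functions can be found in \citet{Bhatia1997}.

Throughout, $C$ is an absolute constant that may change between occurrences. Note
that $\sum_as_a^2\leq m$. Let $\phi(s)=\eta(\sqrt Ns)^2/N$. This function
vanishes exactly for $s\leq1+\sqrt{m/N}$, and it is convex and nondecreasing on
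$\R{}$. For $s\geq0$ its slope is at most $2s$, so $s^2-\phi(s)$ is nondecreasing
there.

Let $\cC=\{x\in\R m:x_1\geq\dots\geq x_m\geq0\}$, let $\cC^\circ$ be its
interior, and use the convention $x_{m+1}=0$. For nonincreasing vectors, write
$y\prec x$ if $\sum_{a\leq j}y_a\leq\sum_{a\leq j}x_a$ for all $j$. This implies
$\sum_a\phi(y_a)\leq\sum_a\phi(x_a)$. With $\bar d=d+1/2$, define on $\cC^\circ$
\begin{align*}
  I(x)&=\frac12\Vert x\Vert^2-\frac1N\Big\{\bar d\sum_a\log x_a
  +\sum_{a<b}\log(x_a^2-x_b^2)\Big\},\\
  h_a(x)&=\frac1N\Big\{\frac{\bar d}{x_a}
  +\sum_{b\neq a}\Big(\frac1{x_a-x_b}+\frac1{x_a+x_b}\Big)\Big\},
\end{align*}
so that $\nabla I(x)=x-h(x)$. The function $I$ is strongly convex and tends to
infinity at the boundary of $\cC^\circ$. Hence for each $f\in\R m$ there is a
unique $x(f)\in\cC^\circ$ with $x(f)-h\{x(f)\}=f$, and $x(f)$ is the gradient at
$f$ of the convex conjugate $I^*$.

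The first lemma is the source of the exact constant. Its left side is a discrete
analogue of free Fisher information \citep{Voiculescu1993}. The matrices in its
proof are Lax matrices of Calogero--Moser type
\citep{Kazhdan1978,Olshanetsky1981}.

\begin{lemma}\label{lem:energy}
  For every $x\in\cC^\circ$, $\Vert x-h(x)\Vert^2\geq\sum_a\phi(x_a)$.
\end{lemma}

\begin{proof}
  Let $y=\sqrt Nx$ and $e_a=\sum_{b\neq a}2y_a/(y_a^2-y_b^2)$. Pairing terms
  gives $\sum_ay_ae_a=m(m-1)$ and $\sum_ae_a/y_a=0$. Also
  $\sum_ae_a^2=\sum_{a\neq b}4y_a^2/(y_a^2-y_b^2)^2$, because for any three
  distinct indices the cyclic sum of $y_a^2/\{(y_a^2-y_b^2)(y_a^2-y_c^2)\}$ is
  zero. Let $Y=\diag(y)$, and define $Q$ by $Q_{aa}=-\bar d/y_a$ and
  $Q_{ab}=2y_b/(y_a^2-y_b^2)$ for $a\neq b$. With $B_\pm=Y\pm Q$, these
  identities give
  \[
    N\Vert x-h(x)\Vert^2=\sum_a(y_a-\bar d/y_a-e_a)^2
    =\Vert B_+\Vert_F^2-2m(m-1).
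  \]
  Let $J$ be the matrix of ones. One checks entrywise that
  $YQ+Q^\tsp Y=-2\bar dI_m$ and $QY+YQ^\tsp=-2\bar dI_m-2(J-I_m)$. Therefore
  \[
    B_-^\tsp B_-=B_+^\tsp B_++4\bar dI_m,\qquad
    B_+B_+^\tsp+4J=B_-B_-^\tsp+(4-4\bar d)I_m.
  \]
  Let $\xi_1\geq\dots\geq\xi_m\geq0$ be the squared singular values of $B_+$. By
  the first identity, those of $B_-$ are $\xi_a+4\bar d$. By the second,
  $B_+B_+^\tsp+4J$ has eigenvalues $\xi_a+4$. Since $J$ has rank one, interlacing
  gives $\xi_{a+1}+4\leq\xi_a$, and so $\xi_a\geq4(m-a)$. Thus
  \[
    N\Vert x-h(x)\Vert^2=\sum_a\{\xi_a-4(m-a)\}\geq\sum_a(\xi_a+1-4m)_+ .
  \]
  Finally $Y=(B_++B_-)/2$, so Ky Fan's inequality gives $y\prec r$, where
  $r_a=\{\xi_a^{1/2}+(\xi_a+4\bar d)^{1/2}\}/2$. These numbers satisfy
  $(r_a-\bar d/r_a)^2=\xi_a$, whence $(r_a-d/r_a)^2\leq\xi_a+1$. The first
  expression in \eqref{eq:eta} equals $(\sigma-d/\sigma)^2-4m$. Hence
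  $\sum_a\eta(y_a)^2\leq\sum_a\eta(r_a)^2\leq\sum_a(\xi_a+1-4m)_+$.
\end{proof}

The natural shrinkage $s-h(s)$ is neither monotone nor stable, and it is
undefined at ties. To repair it we need a comparison principle. For $y\in\cC$
with $y_j>y_{j+1}$, let
\[
  H_j(y)=\frac1N\Big\{\sum_{a\leq j}\frac d{y_a}+\sum_{a,b\leq j}\frac1{y_a+y_b}
  +\sum_{a\leq j<b\leq m}\Big(\frac1{y_a-y_b}+\frac1{y_a+y_b}\Big)\Big\}.
\]
On $\cC^\circ$ this equals $\sum_{a\leq j}h_a(y)$. Adding a vector in $\cC$ does
not decrease any denominator, so
\begin{equation}\label{eq:spread}
  H_j(y+r)\leq H_j(y)\qquad(r\in\cC).
\end{equation}

\begin{lemma}\label{lem:compare}
  (a) Let $y\in\cC$ and $x\in\cC^\circ$, and suppose $j\geq1$ maximizes
  $S_i=\sum_{a\leq i}(y_a-x_a)$ over $i\in\{0,\dots,m\}$. Then
  $y_j\geq x_j>x_{j+1}\geq y_{j+1}$ and $H_j(y)\leq H_j(x)$.

  (b) For $f\in\R m$ and $r\in\cC$, $x(f+r)\prec x(f)+r$.
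\end{lemma}

\begin{proof}
  The first claim in (a) follows from $S_j\geq S_{j-1}$ and, if $j<m$,
  $S_j\geq S_{j+1}$. On the set where the first $j$ coordinates are positive and
  exceed the absolute values of the others, $H_j$ is convex and is symmetric
  within each of the two groups of coordinates. Within a group, a larger
  coordinate therefore has a partial derivative at least as large. Inspecting
  signs, $\pi=\nabla H_j(y)$ satisfies $0\geq\pi_1\geq\dots\geq\pi_j$ and
  $\pi_{j+1}\geq\dots\geq\pi_m\geq0$. With $\pi_0=\pi_{m+1}=0$, convexity and
  summation by parts give
  \[
    H_j(x)-H_j(y)\geq\pi^\tsp(x-y)
    =\sum_{i\leq j}(\pi_{i-1}-\pi_i)(S_j-S_{i-1})
    +\sum_{i>j}(\pi_i-\pi_{i+1})(S_j-S_i)\geq0 .
  \]

  For (b), take $y=x(f+r)$ and $x=x(f)+r$, and suppose the largest $S_j$ is
  positive. By (a) and \eqref{eq:spread},
  \[
    \sum_{a\leq j}(y_a-f_a-r_a)=H_j(y)\leq H_j\{x(f)\}=\sum_{a\leq j}\{x_a(f)-f_a\}.
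  \]
  This says $S_j\leq0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:filter}
  Let $t\in\cC$ and $\delta\in(0,1)$. There is a nondecreasing,
  $\delta^{-1}$-Lipschitz function $F$ on $[0,\infty)$ with $F(0)=0$ and the
  following properties. Put $f_a=F(t_a)$, and call $j$ a break if $f_j>f_{j+1}$.

  (a) At every break, $\sum_{a\leq j}t_a-H_j(t)\geq\sum_{a\leq j}f_a$.

  (b) $F$ increases only on finitely many intervals, called gaps, which lie in
  $[\delta/2,t_1]$. For each $\rho>0$, at most $2+4m\rho/\delta$ of the $t_a$ are
  within distance $\rho$ of any one gap.

  (c) $\sum_af_a\leq\sum_at_a$ and $f_1\leq t_1\leq(1+\delta)f_1+4$.

  (d) For every $\tau\geq0$,
  $\sum_a(f_a-\tau)_+^2\geq\sum_a\phi(t_a-\tau-\delta t_1-2\delta)$.
\end{lemma}

\begin{proof}
  Let $v_a=\delta(2-a/m)$, and let $f$ maximize the strongly concave function
  $f^\tsp(t-v)-\delta\Vert f\Vert^2/2-I^*(f)$ over $\cC$. Put
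  $\bar x=x(f)+\delta f+v$, so the gradient at the maximizer is $t-\bar x$. The
  cone $\cC$ is generated by the indicators of the sets $\{1,\dots,j\}$. The
  optimality conditions are therefore
  \begin{equation}\label{eq:kkt}
    t\prec\bar x,\qquad \sum_{a\leq j}t_a=\sum_{a\leq j}\bar x_a
    \quad\text{whenever } f_j>f_{j+1}.
  \end{equation}
  At such a $j$, Lemma \ref{lem:compare}(a) and \eqref{eq:spread} give
  $t_j\geq\bar x_j>\bar x_{j+1}\geq t_{j+1}$ and
  \[
    H_j(t)\leq H_j(\bar x)\leq H_j\{x(f)\}=\sum_{a\leq j}\{x_a(f)-f_a\}
    \leq\sum_{a\leq j}(t_a-f_a).
  \]
  Associate to $j$ the gap $(\bar x_{j+1},\bar x_j)$ if $j<m$, and the gap
  $(\delta/2,\bar x_m)$ if $j=m$. It is contained in $(t_{j+1},t_j)$ and has
  length at least $\delta(f_j-f_{j+1})$. Let $F$ increase linearly by
  $f_j-f_{j+1}$ across each gap and be constant elsewhere. Then $F$ is
  $\delta^{-1}$-Lipschitz and $F(t_a)=f_a$, and (a) is proved.

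  For (b), note that consecutive coordinates of $\bar x$ differ by at least
  $\delta/m$. Suppose $j$ is a break and $i\geq1$ of $t_1,\dots,t_j$ are at most
  $\bar x_j+\rho$. By \eqref{eq:kkt},
  \[
    i(\bar x_j+\rho)\geq\sum_{j-i<a\leq j}t_a\geq\sum_{j-i<a\leq j}\bar x_a
    \geq i\bar x_j+\frac{\delta i(i-1)}{2m},
  \]
  so $i\leq1+2m\rho/\delta$. The same bound holds below the gap, using
  $\sum_{j<a\leq j+i}t_a\leq\sum_{j<a\leq j+i}\bar x_a$.

  The first two inequalities in (c) are trivial if $f=0$. Otherwise they follow
  from (a) at the last and first breaks, since $H_j\geq0$. Lemma \ref{lem:energy}
  gives $x_1(0)\leq2$, and Lemma \ref{lem:compare}(b) then gives
  $x_1(f)\leq2+f_1$. The third inequality follows from $t_1\leq\bar x_1$.

  For (d), let $G_a=(f_a-\tau)_+$. The vector $f-G$ is in $\cC$ and has
  coordinates at most $\tau$. By \eqref{eq:kkt}, Lemma \ref{lem:compare}(b), and
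  $f_1\leq t_1$, the vector with coordinates $t_a-\tau-\delta t_1-2\delta$ is
  $\prec x(G)$. Lemma \ref{lem:energy} gives
  $\sum_a\phi\{x_a(G)\}\leq\Vert G\Vert^2$, which finishes the proof.
\end{proof}

We next approximate $F$ within the family $g_c$. The approximation errors are
proportional to the number of components used, and we pay for them by lowering
$F$ slightly.

\begin{lemma}\label{lem:criterion}
  For all large enough $N$ and all $s\in\cC$ with $\sum_as_a^2\leq m$,
  \[
    \min_c\cS(c;s)+\mu\nu_{L+1}\leq
    \sum_a\big[s_a^2-\{\phi(s_a)-C/K\}_+\big]+C/K .
  \]
\end{lemma}

\begin{proof}
  Let $\delta=K^{-3}$, so that $w=\delta^9$ and $\mu K=\delta^3$. Apply Lemma
  \ref{lem:filter} to $t_a=\min(s_a,K)$.

  \emph{Step 1: lowering $F$.} Let $k_i=\#\{a:f_a>i\delta\}$. These integers are
  nonincreasing and at most $m$, so $k_{i-1}\leq2k_{i+1}$ for some odd
  $i\leq2\log_2m+3$. Put $\tau=i\delta$, $G=(F-\tau)_+$, and $G_a=G(t_a)$, and
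  extend $G$ as an odd function. Call $a$ active if $f_a>\tau-\delta$. There are
  $k'=k_{i-1}$ active indices.

  Let $\lambda_\alpha$ list the numbers $\pm t_a$ and $d$ zeros. Write
  $(G_1,\dots,G_m)$ as a nonnegative combination of the indicators of
  $\{1,\dots,j\}$, in which only breaks $j$ occur. This gives
  \[
    \frac1{4N}\sum_{\lambda_\alpha\neq\lambda_\beta}G[\lambda_\alpha,\lambda_\beta]
    =\sum_{\text{breaks }j}(G_j-G_{j+1})H_j(t)\leq\sum_aG_a(t_a-f_a),
  \]
  where the inequality is Lemma \ref{lem:filter}(a). Moreover
  $2G_af_a-G_a^2=G_a^2+2\tau G_a$ and
  $2\tau\sum_aG_a\geq2\delta^2k_{i+1}\geq\delta^2k'$. Hence
  \begin{equation}\label{eq:ideal}
    \sum_a(t_a-G_a)^2+\frac1{2N}\sum_{\lambda_\alpha\neq\lambda_\beta}
    G[\lambda_\alpha,\lambda_\beta]\leq\sum_a(t_a^2-G_a^2)-\delta^2k' .
  \end{equation}

  \emph{Step 2: smoothing.} Let $c_l=G(lw)-G\{(l-1)w\}\in[0,1]$ for
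  $3\leq l\leq L$, and let $g=\sum_{l=3}^Lc_lb_l$. Then $g$ is nondecreasing,
  agrees with $G$ at multiples of $w$, agrees with $g_c$ on $[-K,K]$, and is
  constant on $[K,\infty)$. Also $|g-G|\leq w/\delta$ and $g'\leq C/\delta$. Since
  $F$ is $\delta^{-1}$-Lipschitz, $G$ vanishes on $[0,t_a+3w]$ for every inactive
  $a$. So $\nu_l\leq1+k'$ whenever $c_l>0$, and the penalty in $\cS$ is at most
  $2\mu K(1+k')=2\delta^3(1+k')$.

  For the same reason, $U(g;t)$ differs from the left side of \eqref{eq:ideal}
  only in terms that involve an active index. The sums of squares differ by at
  most $Ck'Kw/\delta$. The single sum in \eqref{eq:df} contributes at most
  $Ck'/(\delta N)$. For the double sum, let $\rho=\delta^5$. For a pair at
  distance at least $\rho$, the divided differences of $g$ and $G$ differ by at
  most $2w/(\delta\rho)=2\delta^3$, and at most $Ck'N$ such pairs matter. For a
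  closer pair, the divided difference of $G$ is nonnegative when defined, and that
  of $g$ is at most $C/\delta$. The latter vanishes unless $|\lambda_\alpha|$ is
  within $2\rho$ of a gap. In that case $|\lambda_\beta|$ is within
  $3\rho<\delta/2$ of the same gap, so by Lemma \ref{lem:filter}(b) there are at
  most $C(1+m\rho/\delta)$ choices of $\beta$ for each $\alpha$. The close pairs
  thus contribute at most $Ck'\{1/(\delta N)+\rho/\delta^2\}$ to $U(g;t)$.

  For small $c_0$ and large $N$ we have $N\geq\delta^{-4}$. The errors then total
  at most $C\delta^3k'+2\delta^3$, and the first term is absorbed by the last term
  of \eqref{eq:ideal}. Furthermore $\tau+\delta K+2\delta\leq C/K^2$, and $\phi$ is
  $2K$-Lipschitz on $(-\infty,K]$. Lemma \ref{lem:filter}(d) now gives
  \begin{equation}\label{eq:capped}
    \cS(c;t)\leq\sum_a\big[t_a^2-\{\phi(t_a)-C/K\}_+\big]+2\delta^3 .
  \end{equation}

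  \emph{Step 3: large singular values.} Let $k''=\#\{a:s_a>K\}$. We claim that
  $\cS(c;s)\leq\cS(c;t)+Ck''/K$. We may assume $k''\geq1$, so that $t_1=K$. The
  $\nu_l$ are the same for $s$ and $t$. Put $u(x)=x-g_c(x)$. Lemma
  \ref{lem:filter}(c) and $\sum_at_a\leq m$ give $0\leq u(K)\leq C$ and
  $\sum_a|u(t_a)|\leq Cm$. Also $|u(x)-u(K)|\leq w$ for $x\geq K$. So passing from
  $t$ to $s$ increases the sum of squares by at most $Ck''w$, and the single sum
  in \eqref{eq:df} by at most $Ck''$.

  In the double sum, consider pairs in which one member moves outward from
  $\pm K$. Suppose the other member has $|\lambda_\beta|\leq K/2$. Then
  $g_c[\cdot,\cdot]=1-u[\cdot,\cdot]$, and
  $|u[\cdot,\cdot]|\leq2\{C+|u(\lambda_\beta)|\}/K$ both before and after the
  move. These pairs add at most $Ck''N/K$. There are at most $8m/K^2$ indices with
  $|\lambda_\beta|>K/2$. For those pairs the divided difference of $g$ does not
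  increase, since $g$ is constant beyond $K$, and that of $b_{L+1}$ is at most
  one. They add at most $Ck''m/K^2$. This proves the claim.

  Finally, $\nu_{L+1}\leq1+\#\{a:s_a>K-1\}$. Combine this and the claim with
  \eqref{eq:capped}. Since $s^2-\phi(s)$ is nondecreasing and $\phi(K-1)\geq1$ for
  large $N$, the lemma follows after increasing $C$.
\end{proof}

\begin{lemma}\label{lem:loo}
  If $c_0$ is small enough and $N$ is large enough, then for every
  $Z\in[-1,1]^{n\times p}$,
  \[
    \Vert Z-\hat Z\Vert_F^2\leq N\{\min_c\cS(c;s)+\mu\nu_{L+1}\}.
  \]
\end{lemma}

\begin{proof}
  We write $P$ for any quantity bounded by $CK^C$, where $C$ does not depend on
  $c_0$. Only finitely many such quantities occur, so we may choose $c_0$ such that
  each satisfies $P\leq\mu\sqrt N$ for large $N$. Let $c=\hat c(A)$ and
  $c^{ij}=\hat c(A^{ij})$.

  \emph{Step 1: changing one entry.} Let $\cA$ be the symmetric matrix of order
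  $n+p$ with off-diagonal blocks $A$ and $A^\tsp$ and zero diagonal blocks. Its
  eigenvalues are the $\lambda_\alpha$, and for odd $g$ the upper right block of
  $g(\cA)$ is $g(A)$. Fix $(i,j)$, and let $E$ have ones in positions $(i,n+j)$
  and $(n+j,i)$ and zeros elsewhere. Put
  $q_l(\theta)=\tr\{Eb_l(\cA+\theta E)\}/2$ for $3\leq l\leq L+1$. This is entry
  $(i,j)$ of $b_l(A)$ after $\theta$ has been added to $A_{ij}$. In an orthonormal
  eigenbasis $o_\alpha$ of $\cA+\theta E$, with eigenvalues $\lambda'_\alpha$, the
  Daleckii--Krein formulas give
  \[
    q_l'=\frac12\sum_{\alpha,\beta}b_l[\lambda'_\alpha,\lambda'_\beta]E_{\alpha\beta}^2,
    \qquad
    q_l''=\sum_{\alpha,\beta,\kappa}b_l[\lambda'_\alpha,\lambda'_\beta,\lambda'_\kappa]
    E_{\alpha\beta}E_{\beta\kappa}E_{\kappa\alpha},
  \]
  where $b_l[\cdot,\cdot,\cdot]$ is the second divided difference. In particular
  $q_l'\geq0$. The divided differences are bounded by $P$, and they vanish if all
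  arguments are at most $(l-1)w$ in absolute value. Also
  $|E_{\alpha\beta}|\leq\Vert Eo_\alpha\Vert\Vert Eo_\beta\Vert$ and
  $\sum_\alpha\Vert Eo_\alpha\Vert^2=2$. Therefore
  $|q_l'|+|q_l''|\leq P\Vert\Pi E\Vert_F^2$, where $\Pi$ is the spectral
  projection of $\cA+\theta E$ for the set $\{|\lambda|>(l-1)w\}$.

  Let $\Pi_0$ be the spectral projection of $\cA$ for $\{|\lambda|\leq(l-2)w\}$,
  and let
  \[
    \omega_l^{ij}=\Vert(I_{n+p}-\Pi_0)E\Vert_F^2=\sum_{a:\,s_a>(l-2)w}(u_{ai}^2+v_{aj}^2).
  \]
  If $(\lambda',o')$ and $(\lambda,o)$ are eigenpairs of $\cA+\theta E$ and $\cA$,
  then $(\lambda'-\lambda)o'^\tsp o=\theta o'^\tsp Eo$. For
  $|\theta|\leq N^{-1/2}\leq w/2$ it follows that
  $\Vert\Pi\Pi_0\Vert_F\leq\Vert\Pi E\Vert_F/2$. Since
  $\Vert\Pi E\Vert_F\leq(\omega_l^{ij})^{1/2}+\Vert\Pi\Pi_0\Vert_F$, we get
  $\Vert\Pi E\Vert_F^2\leq4\omega_l^{ij}$. In summary, for such $\theta$,
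  \begin{equation}\label{eq:lev}
    |q_l'(\theta)|+|q_l''(\theta)|\leq P\omega_l^{ij},\qquad
    \omega_l^{ij}\leq2,\qquad \sum_{i,j}\omega_l^{ij}\leq2N\nu_l .
  \end{equation}

  \emph{Step 2: stability of the selection.} We show that
  \begin{equation}\label{eq:stable}
    \sum_{i,j}\sum_{l=3}^L\nu_l(c_l^{ij}-c_l)^2\leq P.
  \end{equation}
  Hold $c$ fixed, and regard $T_l=\partial\cS/\partial c_l$ as a function of the
  matrix. The singular values of $A^{ij}$ and $A$ differ by at most $N^{-1/2}$ in
  $\ell_1$ norm, so $\nu_l(A^{ij})\geq\nu_l/2$. The optimality conditions for the
  two minimizers and strong convexity at $A^{ij}$ then give
  \[
    \mu\sum_l\nu_l(c_l-c_l^{ij})^2\leq\sum_l\{T_l(A^{ij})-T_l(A)\}(c_l-c_l^{ij}).
  \]
  By the Cauchy--Schwarz inequality and $\nu_l\geq1$, it suffices to show that
  $\sum_{i,j}\{T_l(A^{ij})-T_l(A)\}^2\leq P$ for each $l$.

  By \eqref{eq:df}, $T_l$ is a constant plus
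  $\sum_\alpha\psi(\lambda_\alpha)+N^{-1}\sum_{\alpha,\beta}\chi(\lambda_\alpha,\lambda_\beta)$,
  where $\chi(x,y)=b_l[x,y]/2$ and
  \[
    \psi(x)=-b_l(x)\{x-g_c(x)\}+\frac{b_l'(x)-b_l[x,0]}{2N}
    +\frac\mu2(1+2c_l)|b_{l-2}(x)| .
  \]
  Both functions are smooth, with first and second derivatives bounded by $P$.
  Here we used $|x-g_c(x)|\leq P$ and
  $b_l[x,y]=\int_0^1b_l'\{y+r(x-y)\}\,\mathrm dr$. The Hoffman--Wielandt inequality
  now gives $\Vert\nabla T_l\Vert_F\leq P\sqrt N$.

  The second derivative of $T_l$ in any one entry is at most $P$. Indeed, that of
  the single sum is
  $\sum_{\alpha,\beta}\psi'[\lambda'_\alpha,\lambda'_\beta]E_{\alpha\beta}^2$, which
  is at most $2\sup|\psi''|$ in absolute value. The same formula handles the terms
  in which both derivatives fall on one argument of $\chi$. The mixed terms are at
  most $CN^{-1}\sup|\partial_1\partial_2\chi|(\sum_\alpha|E_{\alpha\alpha}|)^2$, and
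  $\sum_\alpha|E_{\alpha\alpha}|\leq2$. Since $|A_{ij}|\leq N^{-1/2}$, Taylor's
  theorem yields
  \[
    \sum_{i,j}\{T_l(A^{ij})-T_l(A)\}^2\leq\frac2N\Vert\nabla T_l(A)\Vert_F^2
    +np\frac P{N^2}\leq P,
  \]
  which proves \eqref{eq:stable}.

  \emph{Step 3: summing the errors.} Let $z=Z_{ij}$,
  $\tilde z=\sqrt Ng^{ij}(A^{ij})_{ij}$, and $D=D_{ij}(g^{ij};A^{ij})$. Step 1
  shows that $D\geq0$. If $D\leq1$, then
  \[
    \{z-(1-D)\tilde z\}^2-(z-\tilde z-Dz)^2=(2D-D^2)(z^2-\tilde z^2)\leq2D .
  \]
  If $D>1$, the prediction is zero and its squared error is at most $1\leq2D$.
  Because predictions are projected onto $[-1,1]$, in both cases
  \[
    (Z_{ij}-\hat Z_{ij})^2\leq\min\{4,(z-\tilde z-Dz)^2\}+2D .
  \]
  With $\theta=-z/\sqrt N$, we have $D=\sum_lc_l^{ij}q_l'(\theta)$ and
  $\tilde z+Dz=\sqrt N\sum_lc_l^{ij}\{q_l(\theta)-\theta q_l'(\theta)\}$. Taylor's
  theorem and \eqref{eq:lev} show that
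  $|\tilde z+Dz-\sqrt Ng_c(A)_{ij}|+|D-D_{ij}(g_c;A)|$ is at most
  \[
    \Delta_{ij}=\frac P{\sqrt N}\sum_{l=3}^{L+1}c_l\omega_l^{ij}
    +\sum_{l=3}^L|c_l^{ij}-c_l|\big\{\sqrt N|b_l(A)_{ij}|+P\omega_l^{ij}\big\}.
  \]
  The map $x\mapsto\min(4,x^2)$ is $4$-Lipschitz, so
  $\Vert Z-\hat Z\Vert_F^2\leq NU(g_c;s)+4\sum_{i,j}\Delta_{ij}$. For $l\leq L$,
  the squares of the terms in braces sum over $(i,j)$ to at most $PN\nu_l$, by
  \eqref{eq:lev} and $\Vert b_l(A)\Vert_F^2\leq\nu_l$. The Cauchy--Schwarz
  inequality, \eqref{eq:lev}, and \eqref{eq:stable} therefore give
  \[
    4\sum_{i,j}\Delta_{ij}\leq P\sqrt N\sum_{l=3}^{L+1}c_l\nu_l
    \leq N\mu\sum_{l=3}^{L+1}c_l\nu_l ,
  \]
  where we used $c_{L+1}\nu_{L+1}\geq1$. The terms with $l\leq L$ are covered by
  the penalty in $\cS(c;s)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  For large $N$, Lemmas \ref{lem:criterion} and \ref{lem:loo} give
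  \[
    \ESS(Z)\geq N\sum_a\{\phi(s_a)-C/K\}_+-CN/K
    \geq\sum_{a\leq k}\eta(\sigma_a)^2-C(k+1)N/K .
  \]
  This is \eqref{eq:main} with $c=c_0$. The finitely many remaining values of $N$
  are covered by increasing $C$, since $\ESS(Z)\geq-4np$ and
  $\sum_a\eta(\sigma_a)^2\leq np$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cp}]
  The first claim follows from $\eta(\sigma)^2\geq\sigma^2-2(n+p)$. For the
  second, the rule commutes with permutations of the rows, so all rows have the
  same expected error. Projecting the rows onto the leading $k$ population
  eigenvectors shows that $\E\sum_{a>k}\sigma_a^2\leq n\sum_{a>k}\ell_a$. Take
  expectations in the first claim and divide by $np$.
\end{proof}

For the lower bound we use a theorem of \citet{BGN2012}. Let
$M=\sqrt N\sum_{a\leq k}x_au_av_a^\tsp$, where
$x_1\geq\dots\geq x_k>\gamma^{1/4}$ are fixed and $(u_a)$ and $(v_a)$ are now
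independent, uniformly distributed orthonormal frames. Let $W$ be independent of
$M$ and have independent standard normal entries, or independent uniform signs.
Then the $a$th singular value of $(M+W)/\sqrt N$ converges in probability to
\[
  y(x_a)=(x_a^2+1+\gamma+\gamma/x_a^2)^{1/2}
\]
for $a\leq k$, and to $1+\sqrt\gamma$ for $a=k+1$. A direct calculation shows that
\begin{equation}\label{eq:deriv}
  \{xy'(x)\}^2=y(x)^2-2(1+\gamma)+(1-\gamma)^2/y(x)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
  Choose $x_a>\gamma^{1/4}$ with $y(x_a)=y_a$, and write
  $\mmse(O)=\E\Vert M-\E(M\mid O)\Vert_F^2$.

  We first treat the observation $O=\theta M+W$, with $\theta\geq1$ and normal
  $W$. Let $\hat u_a,\hat v_a$ be its singular vectors. The sum of its $j$ largest
  singular values is convex in $\theta$, with subgradient
  $\sum_{a\leq j}\hat u_a^\tsp M\hat v_a$. After division by $\sqrt N$, these
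  functions have differentiable limits in probability, so their subgradients
  converge to the derivatives of the limits. Thus
  $\hat u_a^\tsp M\hat v_a/\sqrt N$, which is bounded, tends to $x_ay'(\theta x_a)$
  for $a\leq k$ and to zero for $a=k+1$.

  Since $\Vert M\Vert_F$ is constant, $\theta\E(M\mid O)$ is the gradient at $O$ of
  $B\mapsto\log\E\exp\{\theta\tr(M^\tsp B)\}$. This function is convex and
  invariant under left and right orthogonal transformations. Hence
  $\E(M\mid O)=\sum_ar_a\hat u_a\hat v_a^\tsp$ with $r_1\geq\dots\geq r_m\geq0$
  \citep{Lewis1995}. Here $r_a=\E(\hat u_a^\tsp M\hat v_a\mid O)$, and
  $\sum_ar_a\leq\sqrt N\sum_ax_a$ by convexity of the nuclear norm. It follows that
  $\E\sum_{a>k}r_a^2\leq O(\sqrt N)\,\E r_{k+1}=o(N)$, and so
  \begin{equation}\label{eq:gauss}
    \Vert M\Vert_F^2-\mmse(\theta M+W)=N\sum_{a\leq k}\{x_ay'(\theta x_a)\}^2+o(N).
  \end{equation}

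  From now on, condition $M$ on the event
  $\max_{i,j}|M_{ij}|\leq\rho=N^{-1/2}\log^2N$. Its probability tends to one and
  $\Vert M\Vert_F^2=O(N)$, so \eqref{eq:gauss} remains true. Let $Z^0$ have
  independent uniform signs. Independently for each entry, let $Z_{ij}$ be the
  sign of $M_{ij}$ with probability $|M_{ij}|$, and $Z^0_{ij}$ otherwise. Given
  $M$, the entries of $Z$ are independent with means $M_{ij}$. Those of $Z-Z^0-M$
  are independent, centered, and bounded, with variances at most $4\rho$. By the
  matrix Bernstein inequality, $Z-Z^0-M$ has spectral norm $o_p(\sqrt N)$. The
  singular values of $Z$ therefore have the stated limits.

  Given all other entries, $Z_{ij}$ and $M_{ij}$ have the same conditional mean.
  Completing the square and using Jensen's inequality, every rule satisfies
  \begin{equation}\label{eq:bayes}
    \E\,\ESS(Z)\leq\E\Vert\E(M\mid Z)\Vert_F^2=\Vert M\Vert_F^2-\mmse(Z).
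  \end{equation}
  We compare signs with normal observations through mutual information
  $\mathcal I$, in the spirit of \citet{Deshpande2017}. In additive normal noise,
  the derivative of $\mathcal I$ with respect to the signal-to-noise ratio is half
  the minimum mean squared error. For a scalar signal, the derivative of that error
  is minus the expected squared posterior variance \citep{Guo2011}. So if
  $|\xi|\leq\rho$, the information about $\xi$ in $\xi$ plus standard normal noise
  is $\var(\xi)/2+O(\rho^4)$. By Taylor expansion of the binary entropy, the same
  holds for a random sign with mean $\xi$.

  Apply this to $M_{ij}$, conditionally on all other observations, and replace the
  entries of $Z$ by those of $M+W$ one at a time. By the chain rule, the total
  information about $M$ changes by $O(np\rho^4)=o(N)$. This is true with or without
  an additional observation $O'=\sqrt\epsilon M+W'$, where $\epsilon>0$ is fixed
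  and $W'$ is an independent copy of the normal matrix $W$. Consequently
  \[
    \frac\epsilon2\mmse(Z)\geq\mathcal I(M;O'\mid Z)=\mathcal I(M;O'\mid M+W)+o(N)
    \geq\frac\epsilon2\mmse(\sqrt{1+\epsilon}\,M+W)+o(N).
  \]
  Combine this with \eqref{eq:gauss} and \eqref{eq:bayes}, let $N\to\infty$ and
  then $\epsilon\to0$, and use \eqref{eq:deriv}. This proves (a).

  The upper bound in (b) is Corollary \ref{cor:cp}. For the lower bound, the regret
  on a panel equals $\sum_{a\leq k}\sigma_a^2-\ESS(Z)$. Taking expectations over
  the panels in (a) and using Fatou's lemma,
  \[
    \liminf V_k(n,p)/N\geq\sum_{a\leq k}\{2(1+\gamma)-(1-\gamma)^2/y_a^2\}.
  \]
  Letting every $y_a\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
  We can write $Z^1(Z^1)^\tsp=X\diag(2,1,\dots,1)X^\tsp$, where $X$ is an
  $n\times(p-1)$ matrix of independent uniform signs. By \citet{Baik2006}, a single
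  population eigenvalue $\ell>1+\sqrt\gamma$ produces a largest sample eigenvalue
  tending to $\ell+\gamma\ell/(\ell-1)$. With $\ell=2$, this gives
  $\sigma_1(Z^1)^2/n\to2+2\gamma$. The claims about the proposed rule follow from
  Theorem \ref{thm:main} with $k=0$ and $k=1$.

  Now take a linear rule. Let $X_j$ be $Z^0$ without column $j$, and let
  $R_j=R_j(X_j)$. Since $R_j$ has zero diagonal, $\E\,\ESS(Z^0)=-\Lambda$, where
  $\Lambda=\sum_j\E\Vert R_j\Vert_F^2$. In $Z^1$, every column outside the chosen
  pair is independent of the rest and makes a nonpositive expected contribution.
  For each of the two equal columns, the predictors are independent uniform signs
  and the response is a uniformly chosen one of them. Dropping negative terms,
  \[
    \E\,\ESS(Z^1)\leq\frac4{p(p-1)}\sum_j\E\tr(R_jX_jX_j^\tsp)
    \leq\frac{4n\sqrt\Lambda}{p-1}.
  \]
  The last step uses the Cauchy--Schwarz inequality and the fact that the
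  off-diagonal part of $X_jX_j^\tsp$ has expected squared Frobenius norm
  $n(n-1)(p-1)$. If $\Lambda=o(n^2)$, the right side is $o(n)$.
\end{proof}

\end{document}
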